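# A short proof of the minimax regret bounds for rotting infinitely many-armed bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the rotting infinitely many-armed bandit problem, each pull lowers the mean reward of the pulled arm by at most $\varrho$. Kim, Vojnović and Yun proved that the minimax regret over $T$ steps is $\max\{\varrho^{1/3}T,\sqrt T\}$, up to logarithmic factors. We give a short, self-contained proof, for their algorithm and with explicit constants. Each bound comes from an inequality for a single arm, summed over arms by Wald's identity. Small and large rotting rates are treated together, and no episodes are needed. The same proof shows that their algorithm keeps its guarantee when both of its tuning parameters are set to zero, so that $\varrho$ need not be known.

## 1 Introduction

A learner has an unlimited supply of untried options, and each option deteriorates with use. A recommender system with a large catalogue faces this situation when users tire of the items they are shown. Trying a new option is costly, since most options are mediocre, but staying with a good one eventually becomes costly too.

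Kim, Vojnović and Yun [1] modelled this as a bandit problem with infinitely many arms, uniformly distributed initial means, and a decrease of at most $\varrho$ per pull. Their main result is a regret lower bound $\Omega(\max\{\varrho^{1/3}T,\sqrt T\})$, together with an algorithm, UCB-TP, that attains it up to logarithmic factors.

This paper reproves that result by keeping a separate account for each arm. We bound the regret of an arm by a fixed charge per pull plus a function of its initial mean. The charges add up to a known quantity, because there are $T$ pulls in total. The remaining sum is evaluated by one integral.

### 1.1 Summary of contributions

Write $\delta=\max\{\varrho^{1/3},T^{-1/2}\}$, so that the minimax rate is $\delta T$.

We prove that every policy has worst-case regret at least $\delta T/3$. The proof in [1] treats two ranges of $\varrho$ separately, classifies arms as good or bad, splits on the number of good arms found, and needs a tail bound for the negative binomial distribution. One inequality, (5) below, replaces all of these steps.

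We prove that UCB-TP has regret at most $266\,\delta T\log^2T$. The proof in [1] again treats two ranges of $\varrho$. In each, it divides time into episodes, extends the policy beyond the horizon, and bounds the number of pulls of three classes of arms. We work instead with the *average* gap of an arm, which the algorithm's test controls directly. This bounds the arm's regret without any upper bound on its number of pulls.

The same argument gives the same upper bound for a rule that does not use $\varrho$: keep the current arm while its upper confidence bound is at least $1$. For unknown $\varrho$, [1] obtains the weaker rate $\tilde O(\max\{\varrho^{1/3}T,T^{3/4}\})$ with a second algorithm built on EXP3. We do not analyse that algorithm, since the simpler rule has a better guarantee.

### 1.2 Related work

Stationary bandits with infinitely many arms are studied in [4, 5, 6, 7, 8], and rotting bandits with finitely many arms in [9, 10].

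We know of two later treatments of the problem in [1], both in more general models. Kim, Vojnović and Yun [2] allow a budget on the total rotting and other distributions of initial means. Their upper bound uses adaptive sliding windows, and it retains the episodes and the two ranges of rotting. Suk and Kim [3] first obtained the optimal rate without knowledge of the non-stationarity, for rewards in $[0,1]$. They combine subsampling, a finite-armed base algorithm, doubling blocks, restarts and Freedman's inequality, and they quote the lower bound from [2]. The possibility of adapting to $\varrho$ is thus due to [3]. Our addition is that a test on one arm at a time achieves it, also with sub-Gaussian noise and with means that may become negative.

Several of our ingredients have earlier sources. Charging a fixed price per pull is a standard device in the theory of the Gittins index [12]. Balancing the cost of a new draw against its expected excess over a threshold is the reservation-value calculation of search theory [11]. Chan and Hu [8] use this balance for stationary bandits with infinitely many arms.

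For the upper bound, the observation that an initially good arm survives many tests comes from [1, Lemma A.4]. We prove a version that also holds with threshold $1$. Integration of an inverse gap against the distribution of means appears in [1, 7]. Testing an arm against a known optimal mean is used for finitely many stationary arms in [13, 14], and the restart test of [3] also monitors the observed shortfall from $1$.

## 2 Problem formulation

We use the model of [1]. At each time $t=1,\dots,T$, a policy $\pi$ chooses an arm $a_t$, which is either new or has been pulled before. It receives the reward $r_t=\mu_t(a_t)+\eta_t$.

Conditionally on the past and on the policy's choice, the mean of a new arm is uniform on $[0,1]$. Conditionally on these and on $\mu_t(a_t)$, the noise is $1$-sub-Gaussian: $e^{s\eta_t}$ has expectation at most $e^{s^2/2}$ for every real $s$. After the pull,
$$\mu_{t+1}(a_t)=\mu_t(a_t)-\varrho_t,\qquad 0\le\varrho_t\le\varrho,$$
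and no other mean changes. The rate $\varrho_t$ may depend on everything that has happened so far. We assume $\varrho\le1$, which covers the regime $\varrho=o(1)$ of [1].

The *gap* of pull $t$ is $1-\mu_t(a_t)$, and the regret is
$$R^\pi(T)=\sum_{t=1}^T\bigl(1-\mu_t(a_t)\bigr).$$

Number the arms used as $1,\dots,K$, in order of first pull. For arm $i$, let $x_i$ be the gap of its first pull, $n_i$ its number of pulls, and $R_i$ the sum of the gaps of those pulls. Then
$$\sum_{i=1}^K n_i=T,\qquad \sum_{i=1}^K R_i=R^\pi(T).$$
Throughout, $L=\log T$ is the natural logarithm and $\delta=\max\{\varrho^{1/3},T^{-1/2}\}$. In particular,
$$\varrho\le\delta^3\le\delta\le1,\qquad \delta^2T\ge1.\tag{1}$$

## 3 Regret lower bound

As in [1], the hard instance is the one in which every pull causes the maximum decrease.

**Theorem 3.1.** *Let $T\ge1$ and $\varrho_t=\varrho$ for all $t$. Every policy $\pi$ satisfies*
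$$\mathbb E[R^\pi(T)]\ge\tfrac13\max\{\varrho^{1/3}T,\sqrt T\}.$$

This is Theorem 3.1 of [1] with an explicit constant. It holds for every noise distribution, including zero noise, and the policy may return to earlier arms.

*Proof sketch.* Compare each gap with $\lambda=\delta/3$. The first pull of an arm exceeds $\lambda$ by $1/2-\lambda$ on average. At most $\delta^{-2}$ later pulls fall below $\lambda$, each by at most $(\lambda-x_i)_+$. On average this does not repay the first pull. The full proof is in Appendix A.2.

## 4 Algorithms and regret upper bounds

Both algorithms are instances of the following rule, which takes a sequence of real numbers $\theta_1,\theta_2,\dots$ as input.

> **Algorithm 1 (threshold rule).** Start with a new arm. After the $n$-th pull of the current arm, let $\hat\mu_n$ be the average of its $n$ rewards. Pull it again if
> $$\hat\mu_n+\sqrt{10L/n}\ \ge\ 1-\theta_n.\tag{2}$$
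> Otherwise, discard it permanently and pull a new arm. Stop after $T$ pulls.

The analysis uses only two properties of the sequence:
$$\theta_n\le\delta\ \text{ for all } n,\qquad \theta_n\ge0\ \text{ for } n\le\delta^{-2}.\tag{3}$$

### 4.1 An algorithm that knows the maximum rotting rate

Suppose that the current arm has given rewards $y_1,\dots,y_n$. The policy UCB-TP of [1] pulls it again if and only if
$$\frac1n\sum_{k=1}^n\bigl(y_k+\varrho(k-1)\bigr)-\varrho n+\sqrt{10L/n}\ \ge\ 1-\delta.$$
This is exactly test (2) with
$$\theta_n=\delta-\varrho(n+1)/2.$$
Condition (3) holds, because $\varrho(n+1)/2\le\varrho n\le\delta$ for $1\le n\le\delta^{-2}$.

**Theorem 4.1.** *For $T\ge8$ and any rotting rates $0\le\varrho_t\le\varrho$, UCB-TP satisfies*
$$\mathbb E[R^\pi(T)]\le266\max\{\varrho^{1/3}T,\sqrt T\}\log^2T.$$

This is Theorem 4.1 of [1], for the same algorithm with the same tuning.

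*Proof sketch.* With high probability, every arm with $x_i\le\delta/2$ passes all tests with $n\le\delta^{-2}$. Only $O(\delta^2T)$ such arms fit into the horizon, so $\mathbb E[K]=O(\delta T)$. The last test that arm $i$ passes gives $R_i\le3\delta n_i+33L/\max\{x_i,\delta\}$. Summing over arms proves the theorem. The full proof is in Appendix A.3.

### 4.2 An algorithm that does not know the maximum rotting rate

The sequence $\theta_n=0$ satisfies (3) for every $\varrho$. It corresponds to running UCB-TP with its threshold parameter and its rotting parameter both set to zero.

**Theorem 4.2.** *For $T\ge8$ and any rotting rates $0\le\varrho_t\le\varrho$, Algorithm 1 with $\theta_n=0$ satisfies*
$$\mathbb E[R^\pi(T)]\le266\max\{\varrho^{1/3}T,\sqrt T\}\log^2T.$$

The proof is the same as that of Theorem 4.1. The term $T^{3/4}$ in the rate of [1, Theorem 4.2] is replaced by $\sqrt T$, so the bound matches Theorem 3.1 up to a factor $O(\log^2T)$ for every $\varrho\le1$.

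## 5 Conclusion

The minimax rate for rotting infinitely many-armed bandits follows from single-arm inequalities, Wald's identity and one union bound. The argument also shows why the algorithm needs no tuning: during the first $\delta^{-2}$ pulls of an arm, the slack in the confidence radius is already at least $\delta$. We have not tried to close the logarithmic gap between the two bounds.

## A Appendix

### A.1 Preliminaries

We need two standard facts.

**Lemma A.1 (Wald's identity).** *For every policy and every bounded measurable $f:[0,1]\to\mathbb R$,*
$$\mathbb E\sum_{i=1}^K f(x_i)=\mathbb E[K]\int_0^1f(x)\,dx.\tag{4}$$

*Proof.* The sum equals $\sum_{t=1}^T\mathbf 1\{a_t\text{ is new}\}\,f(1-\mu_t(a_t))$. Given that $a_t$ is new, its gap is uniform on $[0,1]$. So term $t$ has expectation $\mathbb P(a_t\text{ is new})\int_0^1 f$, and these probabilities add up to $\mathbb E[K]$. ∎

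**Lemma A.2.** *Let $\mathcal E$ be the event that $\left|\sum_{t\in I}\eta_t\right|\le\sqrt{6L|I|}$ for every interval $I\subseteq\{1,\dots,T\}$. Then $\mathbb P(\mathcal E^c)\le2/T$.*

*Proof.* For a fixed nonempty interval $I$, successive conditioning gives $\mathbb E\exp(s\sum_{t\in I}\eta_t)\le e^{s^2|I|/2}$. Markov's inequality with $s=\pm\sqrt{6L/|I|}$ shows that the bound fails on $I$ with probability at most $2e^{-3L}=2T^{-3}$. There are at most $T^2$ such intervals. ∎

### A.2 Proof of Theorem 3.1

Put $\lambda=\delta/3$. The gaps of arm $i$ are $x_i+k\varrho$ for $0\le k<n_i$. Such a gap can be below $\lambda$ only if $k\varrho<\delta$. Since also $k<T$, and either $\varrho=\delta^3$ or $T=\delta^{-2}$, this forces $k<\delta^{-2}$. Separating the term $k=0$, we obtain
$$R_i-\lambda n_i=\sum_{k=0}^{n_i-1}(x_i+k\varrho-\lambda)\ \ge\ x_i-\lambda-\delta^{-2}(\lambda-x_i)_+.\tag{5}$$
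Sum over $i$ and apply (4):
$$\mathbb E[R^\pi(T)]-\lambda T\ \ge\ \mathbb E[K]\left(\frac12-\lambda-\frac{\lambda^2}{2\delta^2}\right)\ \ge\ \mathbb E[K]\left(\frac12-\frac13-\frac1{18}\right)\ \ge\ 0.\qquad∎$$

### A.3 Proof of Theorems 4.1 and 4.2

Consider Algorithm 1 with any sequence satisfying (3). Since $T\ge8$, we have $L\ge2$.

For an arm $i$ and $1\le n\le n_i$, let $g_n$ be the average gap of its first $n$ pulls. Then $x_i\le g_n\le x_i+\varrho n/2$. These pulls are consecutive in time, so on the event $\mathcal E$,
$$|\hat\mu_n-(1-g_n)|\le\sqrt{6L/n}.\tag{6}$$
We will use $(\sqrt{10}-\sqrt6)^2>1/2$ and $(\sqrt{10}+\sqrt6)^2<32$.

**The number of arms.** Suppose that $x_i\le\delta/2$ and $n\le\delta^{-2}$. Then $g_n\le\delta\le1/\sqrt n$ by (1). On $\mathcal E$, (6) gives
$$\hat\mu_n+\sqrt{10L/n}\ \ge\ 1-g_n+\sqrt{L/(2n)}\ \ge\ 1\ \ge\ 1-\theta_n,$$
so the arm passes the test. Hence every arm with $x_i\le\delta/2$, except possibly arm $K$, is pulled more than $\delta^{-2}$ times.

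The number $G$ of arms with $x_i\le\delta/2$ is therefore at most $\delta^2T+1$ on $\mathcal E$, and it is always at most $T$. By (4), Lemma A.2 and (1),
$$\frac\delta2\,\mathbb E[K]=\mathbb E[G]\le\delta^2T+3\le4\delta^2T,\qquad\text{so}\qquad\mathbb E[K]\le8\delta T.\tag{7}$$

**The regret of one arm.** Take any arm $i$ and put $n=n_i-1$. We claim that, on $\mathcal E$, the gaps of its first $n$ pulls sum to at most
$$2\delta n+\frac{32L}{\max\{x_i,\delta\}}.$$
This is clear if $n=0$ or $g_n\le2\delta$. Otherwise, the arm passed the test after $n$ pulls, so (2), (6) and $\theta_n\le\delta$ give $0<g_n-\delta\le\sqrt{32L/n}$. Hence
$$g_n\,(ng_n-2\delta n)\ \le\ n(g_n-\delta)^2\ \le\ 32L,$$
and dividing by $g_n\ge\max\{x_i,\delta\}$ proves the claim.

The last pull of the arm has gap at most $1+\varrho n\le1+\delta n$. Since $1\le L/\max\{x_i,\delta\}$, we conclude that on $\mathcal E$,
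$$R_i\le3\delta n_i+\frac{33L}{\max\{x_i,\delta\}}.\tag{8}$$

**Summing over arms.** No gap exceeds $1+\varrho T\le2\delta T$. Together with (8), this shows that on every outcome,
$$R^\pi(T)\le3\delta T+33L\sum_{i=1}^K\frac1{\max\{x_i,\delta\}}+2\delta T^2\,\mathbf 1_{\mathcal E^c}.$$
Moreover,
$$\int_0^1\frac{dx}{\max\{x,\delta\}}=1+\log\frac1\delta\le1+\frac L2\le L.$$
Taking expectations, and using (4), (7) and Lemma A.2, we obtain
$$\mathbb E[R^\pi(T)]\le3\delta T+33L^2\cdot8\delta T+4\delta T\le266\,\delta TL^2.\qquad∎$$
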